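# Klee-Minty Cubes Determine the Smoothed Complexity of Path-Following in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deza, Nematollahi, Peyghami and Terlaky used redundant inequalities to lead the central path past every vertex of a Klee-Minty cube, and asked for a variant that resists preprocessing. We determine how much of this behavior can survive the deletion of redundant inequalities and the random perturbation of the data.

Take a normalized problem with $N$ inequalities and $n$ variables whose feasible region stays nonempty and inside the unit ball under small changes of the right-hand side. Add Gaussian noise of standard deviation $\sigma\le n^{-1/2}$ to the right-hand side and the objective. Up to logarithmic factors, the central path then has expected Hilbert length at most $n^{5/4}/\sigma$, and the Mizuno-Todd-Ye method needs at most $N^{1/4}n^{5/8}/\sqrt\sigma$ expected iterations from a centered start. We also construct lifted Klee-Minty cubes that have no redundant inequality and tolerate perturbation of all their data. They show that, in dimension $O(\log^2N)$ and for $\sigma$ below an inverse power of $\log N$, the worst expected iteration count is $\min\{\sqrt N,\,N^{1/4}/\sqrt\sigma\}$ up to logarithmic factors.

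**Key words:** Linear programming, central path, Klee-Minty cube, smoothed analysis.

**MSC2020 Subject Classification:** Primary: 90C05; Secondary: 90C51, 68Q87

## 1 Introduction

The cube of Klee and Minty [11] forces the simplex method through exponentially many vertices. Deza, Nematollahi, Peyghami and Terlaky [5] showed that many copies of a few redundant inequalities send the central path along the same route. Refinements of their example [6, 7, 14] show that the factor $\sqrt N$ in the iteration bound of path-following methods is necessary up to logarithms, where $N$ is the number of inequalities. Other examples [1, 2] need few inequalities, but their coefficients have exponentially many digits. The authors of [5] noted that a solver would delete their added inequalities, and closed by asking for a variant that preprocessing cannot easily simplify.

Solvers also perturb their input, and for the simplex method this is known to remove exponential behavior [18, 4, 3]. For interior point methods, the smoothed analyses of Dunagan, Spielman and Teng [8, 17] replace the bit-length by a logarithm but retain the factor $\sqrt N$. Spielman and Teng [17] conjectured that fewer iterations suffice.

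In this paper we ask how much noise the phenomenon of [5] can tolerate. We first give a variant without redundant inequalities whose central path visits all the vertices of a Klee-Minty $m$-cube. It does so under any perturbation of size about $2^{-m}$, where we ignore powers of $\log N$. We then show that no construction of comparable dimension does better: under the normalization of Section 2, noise of size $\sigma$ leaves a central path of Hilbert length about $1/\sigma$ at most. The resulting iteration bound is below $\sqrt N$ once $N$ is large compared with $n^{5/2}/\sigma^2$. We know of no earlier smoothed bound below $\sqrt N$ for following the logarithmic central path. Our normalization differs from that of [17], so we do not claim to settle the conjecture as posed there.

As an illustration, let $\sigma=N^{-a}$ with $a>0$, and let the dimension be $O(\log^2N)$. The worst expected number of predictor-corrector iterations is then $N^{1/4+a/2+o(1)}$ for $a\le\frac12$, and $N^{1/2+o(1)}$ for $a\ge\frac12$. So the square root is unavoidable precisely up to noise $N^{-1/2+o(1)}$.

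Several ideas come from earlier work. Our example starts from the parallel hyperplanes of [5], placed at geometrically decaying distances as in [7]. Huiberts, Lee and Zhang [9] used a noise-tolerant folding construction for a lower bound on the simplex method. Perturbing the right-hand side goes back to Kelner and Spielman [10]. Using that noise for the slacks and a random objective for the multipliers follows [3, 4], although we integrate by parts where they count bases. The passage from the geometry of the path to iterations uses the curvature integral of [16, 19].

The results are stated in Section 2 and proved in Section 3.

## 2 Notations and the Main Results

We write $|\cdot|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Products, quotients and roots of vectors are componentwise. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

Let $A$ have rows $a_1^T,\dots,a_N^T$ and $n$ columns, with $N\ge3$, and consider

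$$\min\ c^Tx\quad\text{subject to}\quad s=Ax-b\ge0 .$$

The feasible region is denoted by $P(b)$. When it is bounded and has an interior point, the *central path* consists of the minimizers $x(\mu)$ of $c^Tx-\mu\sum_i\ln s_i$ for $\mu>0$. For $\mu_0>\mu_1>0$, its *length* is

$$\ell=\int_{\mu_1}^{\mu_0}\max_i\Big|\frac{d\ln s_i}{d\mu}\Big|\,d\mu .$$

Up to a factor 2, this is the length in the Hilbert metric of $P(b)$. Each arc on which some slack doubles or halves contributes at least $\ln2$. Thus $\ell$ limits how often the path can approach facets and leave them, as it does in [5].

For a pair $(x,y)$ with $s>0$, $y>0$ and $A^Ty=c$, put $\mu=s^Ty/N$. The pair belongs to the neighborhood $\mathcal N(\beta)$ if $|sy/\mu-\mathbf 1|\le\beta$. The central path, with $y=\mu/s$, is $\mathcal N(0)$. A *path-following polygon* is a polygonal curve in $\mathcal N(\frac12)$ along which $\mu$ does not increase.

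An iteration of the Mizuno-Todd-Ye (MTY) method [13] starts in $\mathcal N(\frac14)$. Its predictor solves

$$y\Delta s+s\Delta y=-sy,\qquad \Delta s=A\Delta x,\qquad A^T\Delta y=0,$$

and moves in this direction for as long as the pair stays in $\mathcal N(\frac12)$. Its corrector is a Newton step that keeps $\mu$ fixed, stays in $\mathcal N(\frac12)$ and ends in $\mathcal N(\frac14)$. The method therefore traces a path-following polygon with two segments per iteration.

A noise level has a meaning only after the scale is fixed. Put $\Lambda=2\sqrt{\ln N}$. We call $(A,\bar b,\bar c)$ *$\sigma$-admissible* if

- $|a_i|\le1$ for all $i$, $|\bar c|\le1$, and $0<\sigma\le n^{-1/2}$;
- $P(b)$ is a nonempty subset of the unit ball whenever $|b-\bar b|_\infty\le2\sigma\Lambda$.

Its *$\sigma$-perturbation* $(A,b,c)$ is obtained by adding independent centered Gaussians of standard deviation $\sigma$ to the entries of $\bar b$ and $\bar c$. With probability at most $1/N$ the region $P(b)$ has no interior point. In that case we count the length and the number of iterations as zero.

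The Klee-Minty $m$-cube is given by $\varepsilon\xi_{k-1}\le\xi_k\le1-\varepsilon\xi_{k-1}$ for $k=1,\dots,m$, where $\xi_0=0$ and $0<\varepsilon<\frac12$. At its vertex $v^S$, the upper bounds with $k\in S$ and the lower bounds with $k\notin S$ are tight. Distinct vertices are at $|\cdot|_\infty$-distance at least $1-2\varepsilon$.

The first result is the example. Its perturbations may be chosen by an adversary and may affect the matrix.

**Theorem 2.1.** *Let $N$ be sufficiently large, $p=\lceil\log_2N\rceil$, $0<\sigma\le p^{-14}$ and $J=\min\{\sqrt N,1/\sigma\}$. There is a $\sigma$-admissible problem with at most $N$ inequalities and at most $2p^2$ variables, and a linear map $\Phi$ of its feasible region onto a Klee-Minty $m$-cube with $1-2\varepsilon=1/p$ and $2^m\ge J/p^{14}$, with the following property. Let $\mu_0=p/(4N)$ and $\mu_1=\mu_0/3$. After any change of the entries of $A$, $b$ and $c$ by at most $\sigma p$ each:*

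*(i) no inequality is redundant;*

*(ii) the image under $\Phi$ of the central path passes within $|\cdot|_\infty$-distance $p^{-2}$ of every vertex $v^S$, and $\ell\ge J/p^{14}$;*

*(iii) every path-following polygon from $\mu_0$ to $\mu_1$ has at least $N^{1/4}J^{1/2}/p^{9}$ segments.*

The second result limits all constructions, with or without redundant inequalities.

**Theorem 2.2.** *Let $(A,\bar b,\bar c)$ be $\sigma$-admissible, let $\mu_0>\mu_1>0$, and put $L=\ln(N/\sigma)+|\ln\mu_0|+|\ln\mu_1|$. For the $\sigma$-perturbation, let $K$ be the number of MTY iterations needed to reach $\mu\le\mu_1$ from any point of $\mathcal N(\frac14)$ with $\mu=\mu_0$. Then*

$$\mathbb E\,\ell=O\Big(\frac{n^{5/4}L^{9/4}}{\sigma}\Big),\qquad \mathbb E\,K=O\Big(\frac{N^{1/4}n^{5/8}L^{13/8}}{\sqrt\sigma}\Big).$$

**Corollary 2.3.** *Let $N,p,\sigma,J$ be as in Theorem 2.1, and take $\mu_0=1$ and $\mu_1=N^{-2}$. Over all $\sigma$-admissible problems with at most $N$ inequalities and at most $2p^2$ variables, the supremum of $\mathbb E\,\ell$ is $J$ and the supremum of $\mathbb E\,K$ is $N^{1/4}J^{1/2}$, both up to factors polynomial in $\log N$.*

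## 3 Proofs of Theorem 2.1 and Theorem 2.2

### 3.1 Proof of Theorem 2.1

Throughout this subsection $p$ is large. Put $\varepsilon=\frac12(1-\frac1p)$ and $M=N/p^4$. Given $m$ with $4\le m\le p$, put $r_k=\varepsilon^{m-k}$ and $r=r_1$. We assume

$$Mr^2\ge p^4. \tag{1}$$

We use the coordinates $z_k=r_k\xi_k$, with $z_0=0$. The slacks of the cube become

$$s_k=z_k-z_{k-1},\qquad \bar s_k=r_k-z_k-z_{k-1}\qquad\text{for }k=1,\dots,m.$$

The slacks of the parallel hyperplanes are $\tilde s_k=p^2+s_k$ for $k=1,\dots,m$, together with $\tilde s_0=r+s_1$. Define $\theta_m=2$ and $\theta_{k-1}=\theta_k+r_k/2$, so that $2\le\theta_k\le3$, and set

$$h_k=2\Big\lfloor\frac{Mp^2\theta_k}{2}\Big\rfloor\quad\text{for }k=1,\dots,m,\qquad h_0=2\Big\lfloor\frac{Mr^2}{2p^2}\Big\rfloor .$$

By (1), we have $h_0\ge p^2-2$, and $h_k^{-1/2}\le r/p^3$ for $k\ge1$.

Instead of repeating $\tilde s_k\ge0$, we tilt its $h_k$ copies into new variables $w_k\in\mathbb R^p$. Choose a set $G_k=-G_k$ of $h_k$ unit vectors, consisting of the $2p$ signed coordinate vectors and of vectors in $\{\pm p^{-1/2}\}^p$. This is possible because $2p\le h_k\le2^p$. Distinct vectors of $G_k$ have inner product at most $1-2/p$. The *nominal problem*, in the variables $x=(z,w_0,\dots,w_m)$, is

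$$\begin{array}{rll}\min&z_m\\ \text{subject to}& s_k\ge0,\quad \bar s_k\ge0&\text{for }k=1,\dots,m\\ &\tilde s_k+g^Tw_k\ge0&\text{for }g\in G_k,\ k=0,\dots,m.\end{array}$$

It has at most $2p^2$ variables and at most $2p+3p^3M+M\le N$ inequalities. The map $\Phi(x)=(z_k/r_k)_k$ sends its feasible region onto the cube. The groups $G_1,\dots,G_m$ steer the path. The group $G_0$ is too small to disturb it, and serves to make each turn cost many iterations.

Now change each row, each right-hand side and the objective by at most $\zeta=r/p^8$ in norm. Lemmas 3.1 to 3.3 concern this *perturbed problem*, whose slacks carry a prime.

#### 3.1.1 Preliminary Lemmas

**Lemma 3.1.** *The perturbed region has an interior point and lies in the ball $|x|\le3p^3$, and none of its inequalities is redundant. On this region, nominal and perturbed slacks differ by at most $\omega=5r/p^5$, and*

$$-p\omega\le z_k\le r_k+p\omega,\qquad s_k'+\bar s_k'\ge\frac{r_k}{2p},\qquad |w_0|_\infty\le3r. \tag{2}$$

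*Proof.* On the ball $|x|\le4p^3$, the two slacks differ by at most $\zeta(4p^3+1)\le\omega$. At the point $x^\circ$ with $z_k=r_k/2$ and $w=0$, all nominal slacks are at least $r/4$. Hence $x^\circ$ is interior.

At a feasible point of this ball, all nominal slacks are at least $-\omega$. This gives $-k\omega\le z_k\le r_k+k\omega$ and $|w_k|_\infty\le\tilde s_k+\omega$. Every coordinate is then at most $2p^2$ in absolute value, so $|x|\le3p^3$. By convexity there is no feasible point outside the larger ball. The middle inequality of (2) follows from $s_k+\bar s_k=r_k-2z_{k-1}$ and $1-2\varepsilon=1/p$.

For irredundancy it suffices to find, for each inequality, a point of the larger ball where its nominal slack is at most $-r/(4p)$ and all the others are at least $r/(4p)$. We modify $x^\circ$ as follows.

- For $s_k$, take $z_k=z_{k-1}-r/(4p)$.
- For $\bar s_k$, take $z_k=r_k-z_{k-1}+r/(4p)$. If $k<m$, then $s_{k+1}=\bar s_{k+1}\ge r_{k+1}/(2p)-r/(4p)$.
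- For $g\in G_k$, take $w_k=-(1+1/p)\tilde s_kg$. The slack of $g$ is $-\tilde s_k/p$, and the other slacks of its group are at least $\tilde s_k/p$.

In each case the slacks not mentioned are at least $r/4$. □

Consider $(x,y)\in\mathcal N(\frac12)$ with $t=1/(M\mu)\in[1,3]$, and put $\lambda=ty$. Then

$$\lambda_is_i'=(1+e_i)/M\quad\text{for all } i,\qquad\text{where } |e|\le\tfrac12. \tag{3}$$

Let $\lambda_k$ and $\bar\lambda_k$ be the components of $\lambda$ belonging to $s_k$ and $\bar s_k$, and let $Y_k$ be the sum of the components belonging to $G_k$. For $k=1,\dots,m$, define

$$\pi_k=\lambda_k+\bar\lambda_k+Y_k,\qquad \pi_{m+1}=t,\qquad q_k=\pi_{k+1}-\theta_k .$$

Finally, let $F$ be the mean of $\ln s_g'$ over the group $G_0$. The next lemma says that each level of the cube folds the parameter $q_m=t-2$ once.

**Lemma 3.2.** *At every such pair,*

$$\lambda_k-\bar\lambda_k=q_k+O(r_k/p^2)\qquad\text{for }k=1,\dots,m, \tag{4}$$

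$$q_{k-1}=|q_k|-r_k/2+O(r_k/p^2)\qquad\text{for }k=2,\dots,m, \tag{5}$$

$$F=\ln(r+z_1)+O(1/p). \tag{6}$$

*Proof.* The vector $\lambda$ satisfies the nominal dual equations for the objective $tz_m$ up to an error of norm at most $E=\zeta(3+\sum_i\lambda_i)$. The equations for $w_k$ give $|\sum_{g\in G_k}\lambda_gg|\le E$. Summing (3) over $G_k$, we obtain

$$Y_k\big(\tilde s_k+O(\omega)\big)=\frac{h_k}{M}\big(1+O(h_k^{-1/2})\big)+O(E|w_k|). \tag{7}$$

For $k\ge1$ we have $\tilde s_k=p^2+O(r_k)$ and $|w_k|\le3p^3$. For $k=0$ we have $\tilde s_0\ge r/2$ and $|w_0|\le3r\sqrt p$. Writing $E_k=r_k/p^2+pE$, we get

$$Y_k=\theta_k+O(E_k)\quad\text{for }k\ge1,\qquad Y_0=O(E_1).$$

The dual equation for $z_k$ reads $\lambda_k+Y_k-\bar\lambda_k=\pi_{k+1}+O(E)$, with an additional $Y_0$ on the left when $k=1$. Hence $\lambda_k-\bar\lambda_k=q_k+O(E_k)$. By (1), (2) and (3),

$$\min\{\lambda_k,\bar\lambda_k\}=O\big(p/(Mr_k)\big)=O(r/p^3).$$

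Therefore

$$\pi_k=Y_k+|\lambda_k-\bar\lambda_k|+2\min\{\lambda_k,\bar\lambda_k\}=\theta_k+|q_k|+O(E_k). \tag{8}$$

In particular, $\pi_k\le\pi_{k+1}+O(1+pE)$. It follows that $\sum_i\lambda_i=Y_0+\sum_{k\le m}\pi_k=O(p^2+p^3E)$, and so $E=O(\zeta p^2)+O(\zeta p^3)E$. Since $\zeta p^3\le p^{-5}$, this yields $E=O(r/p^6)$ and $E_k=O(r_k/p^2)$. This proves (4), and (5) follows from (8).

Since $G_0=-G_0$, the mean of the $s_g'$ over $G_0$ is $\tilde s_0+O(\omega)$. Concavity of the logarithm gives $F\le\ln\tilde s_0+O(1/p)$. In the other direction, (3) and concavity give $F\ge-\ln(MY_0/h_0)-O(h_0^{-1/2})$. By (7) and the bound on $E$, we have $MY_0\tilde s_0/h_0=1+O(1/p)$. This proves (6). □

**Lemma 3.3.** *Let $\gamma$ be a continuous curve in $\mathcal N(\frac12)$ along which $\mu$ moves monotonically from $1/M$ to $1/(3M)$. Then $\Phi(\gamma)$ passes within $O(p^{-3})$ of every vertex $v^S$, and the total variation of $F$ along $\gamma$ is at least $2^{m-2}$.*

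*Proof.* Say that an arc *sweeps level $k$* if $q_k$ takes both values $r_k$ and $-r_k$ on it. The whole curve sweeps level $m$.

An arc that sweeps level $k$ contains two disjoint subarcs, one for each sign of $q_k$, on which $|q_k|\ge r_k/(4p)$ and $|q_k|$ takes both values $r_k/(4p)$ and $r_k$. For $k\ge2$ we have $r_{k-1}=r_k/2-r_k/(2p)$. By (5), on each subarc $q_{k-1}$ takes a value above $r_{k-1}$ and a value below $-r_{k-1}$. So both subarcs sweep level $k-1$.

Iterating, we find for every $S$ a point at which $|q_k|\ge r_k/(4p)$ for all $k$, with $q_k<0$ exactly for $k\in S$. By (4), at this point $\bar\lambda_k\ge r_k/(5p)$ for $k\in S$, and $\lambda_k\ge r_k/(5p)$ for $k\notin S$. By (1), (3) and Lemma 3.1, the corresponding nominal slacks are $O(r/p^3)$. Thus $\Phi(x)$ satisfies the equations defining $v^S$ up to $O(p^{-3})$. Since $\varepsilon<\frac12$, it lies within $O(p^{-3})$ of $v^S$.

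The iteration also produces $2^{m-1}$ disjoint arcs that sweep level 1. On each of them, $z_1/r$ comes within $O(p^{-3})$ of both 0 and 1. By (6), $F$ varies there by at least $\ln2-O(1/p)\ge\frac12$. □

The last lemma holds for every linear optimization problem.

**Lemma 3.4.** *Suppose that the segment from $(x,y)$ to $(x^+,y^+)$ lies in $\mathcal N(\frac12)$ and that $\mu/3\le\mu^+\le\mu$. Then the mean of $|\ln(s_i^+/s_i)|$ over any $h$ indices is at most $6h^{-1/4}+\ln(\mu/\mu^+)$.*

*Proof.* The differences $\Delta s$ and $\Delta y$ are orthogonal, so $\mu$ is affine along the segment. At the midpoint, the product of slacks and multipliers is $\frac12(sy+s^+y^+)-\frac14\Delta s\Delta y$. The neighborhood condition at the midpoint and at both ends gives $|\Delta s\Delta y|\le4\mu$.

Put $X_i=\ln(s_i^+/s_i)$ and $W_i=\ln(y_i^+/y_i)$. For positive numbers $a,a'$ we have $|\ln(a/a')|\le|a-a'|/\sqrt{aa'}$. Since $s_iy_is_i^+y_i^+\ge\mu^2/12$, we get $|XW|\le4\sqrt{12}<16$. The neighborhood condition at the ends also gives $X_i+W_i=-\ln(\mu/\mu^+)+R_i$ with $|R|\le2$. Hence

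$$|X_i|\le\min\{|X_i|,|W_i|\}+|X_i+W_i|\le|X_iW_i|^{1/2}+|R_i|+\ln(\mu/\mu^+).$$

By Hölder's inequality, the means of the first two terms are at most $4h^{-1/4}$ and $2h^{-1/2}$. □

#### 3.1.2 Proof of Theorem 2.1

Choose the largest $m$ with $r=\varepsilon^{m-1}\ge p^{13}/J$. Since $p^{14}\le J\le\sqrt N$, we have $4\le m\le p$, condition (1) holds, and $r\le3p^{13}/J$. Moreover $(1-1/p)^{m-1}\ge\frac13$, so $2^m\ge1/(2r)\ge J/(6p^{13})$.

Substitute $x=4p^3\hat x$, divide each inequality by $8p^3$, and divide the objective by $4p^3$. The rows and the objective now have norm at most 1. The neighborhoods and the length are unchanged. The parameter $\mu$ is divided by $4p^3$, which turns $1/M$ into $p/(4N)$.

A change of at most $\sigma p$ in each entry of the rescaled data corresponds to changes of norm at most $8\sigma p^4\le\zeta$ in the nominal problem. So the lemmas apply. Lemma 3.1 gives (i), and it gives admissibility because $2\Lambda\le p$.

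The variation of $F$ along the central path is at most $\ell$, so Lemma 3.3 gives (ii).

Finally, take a path-following polygon with $Q$ segments. Every slack is monotone on each segment. Lemmas 3.3 and 3.4 give

$$2^{m-2}\le6Qh_0^{-1/4}+\ln3 .$$

Hence $Q=\Omega(2^mh_0^{1/4})=\Omega(N^{1/4}r^{-1/2}p^{-3/2})=\Omega(N^{1/4}J^{1/2}p^{-8})$, which gives (iii). □

### 3.2 Proof of Theorem 2.2

Put $\tau=-\ln\mu$. It ranges over an interval $[\tau_0,\tau_1]$ of length $T\le L$. At the central point, let $B=\operatorname{diag}(1/s)A$ and define

$$H=B^TB,\qquad \Pi=BH^{-1}B^T,\qquad u=\Pi\mathbf 1,\qquad v=\mathbf 1-u,\qquad f=c^Tx .$$

The matrix $\Pi$ is an orthogonal projection. The central point is a smooth function of $(b,c,\tau)$. Differentiating the optimality condition $c=\mu\sum_ia_i/s_i$ gives

$$\frac{\partial x}{\partial c}=-\frac{H^{-1}}{\mu},\qquad\frac{\partial x}{\partial\tau}=-\frac{H^{-1}c}{\mu},\qquad\frac{\partial x}{\partial b_i}=\frac{H^{-1}a_i}{s_i^2}, \tag{9}$$

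and consequently

$$\frac{\partial s_i}{\partial\tau}=-s_iu_i,\qquad\frac{\partial f}{\partial\tau}=-\mu|u|^2,\qquad\frac{\partial s_i}{\partial b_i}=\Pi_{ii}-1,\qquad\frac{\partial f}{\partial b_i}=\frac{\mu u_i}{s_i}. \tag{10}$$

In particular, $\ell=\int|u|_\infty\,d\tau\le T\sqrt N$ for every problem.

We bound $|u|_\infty^2$ by a product of two factors. The first is controlled by a divergence in $c$, and the second by Jacobian determinants in $(\tau,b_i)$. Each can then be integrated by parts against the noise.

Put $\eta=\sigma/\Lambda\le\frac12$. Fix a smooth function $\chi:(0,\infty)\to[0,1]$ that equals 1 on $(0,\eta]$ and 0 on $[2\eta,\infty)$. Define

$$\alpha=\max_i\frac{\Pi_{ii}s_i}{\mu},\qquad \Gamma_i=\frac{\mu}{s_i}\Big(u_i^2+(1-\Pi_{ii})|u|^2\Big),\qquad\beta=\frac{\mu|u|^2}{\eta}+\sum_i\chi(s_i)\Gamma_i .$$

Let $\mathcal B$ be the event $|b-\bar b|_\infty\le\sigma\Lambda$, and let $\mathcal E$ be the event that $\mathcal B$ holds and $|c|\le N$. We have $\mathbb E|c|\le2$. By the Gaussian tail bound and Markov's inequality, $\mathcal E$ fails with probability at most $3/N$.

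On $\mathcal E$, admissibility provides a point $x^\circ\in P(b+\sigma\Lambda\mathbf 1)$, whose slacks in $P(b)$ are all at least $\sigma$. At the central point,

$$\sum_i\frac{s_i(x^\circ)}{s_i}=N+\frac{c^T(x^\circ-x)}{\mu}\le N\Big(1+\frac2{\mu_1}\Big).$$

Hence, on $\mathcal E$,

$$s_i\ge s_{\min}:=\tfrac13\exp(-L)\qquad\text{for all }i\text{ and all }\tau\in[\tau_0,\tau_1]. \tag{11}$$

#### 3.2.1 Preliminary Lemmas

**Lemma 3.5.** *We have $|u|_\infty^2\le\alpha\beta$.*

*Proof.* Since $u=\Pi u$, we have $u_i^2\le\Pi_{ii}|u|^2$. If $s_i>\eta$, this is at most $\alpha\mu|u|^2/\eta$. If $s_i\le\eta$, we use

$$u_i^2=\Pi_{ii}u_i^2+(1-\Pi_{ii})u_i^2\le\Pi_{ii}\big(u_i^2+(1-\Pi_{ii})|u|^2\big)\le\alpha\Gamma_i .\qquad\square$$

The next lemma must handle the maximum over $N$ inequalities without paying for their number. It uses the universal barrier [15], whose parameter is at most $n$ [12]. This is a smooth convex function $\varphi$ on the interior of a polytope $P\subset\mathbb R^n$, with positive definite Hessian, that tends to infinity at the boundary. For interior $\hat x$, for $x\in P$, and for every inequality $s_i\ge0$ valid on $P$, it satisfies

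$$\nabla\varphi(\hat x)^T(x-\hat x)\le n,\qquad a_i^T\nabla^2\varphi(\hat x)^{-1}a_i\le s_i(\hat x)^2 . \tag{12}$$

The second inequality says that the Dikin ellipsoid lies in $P$.

**Lemma 3.6.** *For each $\tau\in[\tau_0,\tau_1]$, we have $\mathbb E[1_{\mathcal E}\,\alpha]=O(n^{3/2}L/\sigma)$.*

*Proof.* Fix $b$ satisfying $\mathcal B$, and take the barrier $\varphi$ of $P=P(b)$. For $S>0$ and $x\in P$, let $\hat x$ minimize $\varphi(\hat x)+n|x-\hat x|^2/(2S^2)$, and put $V_S(x)=n(x-\hat x)/S$.

The optimality condition is $x-\hat x=(S^2/n)\nabla\varphi(\hat x)$. With (12), it gives $|x-\hat x|^2\le S^2$, so $|V_S|\le n$ on $P$. Differentiating it gives

$$DV_S=S\Big(\nabla^2\varphi(\hat x)^{-1}+\frac{S^2}{n}I\Big)^{-1}\succ0 .$$

Suppose that $s_i(x)\le S$. Then $s_i(\hat x)\le2S$, so the quadratic form of the matrix in parentheses is at most $5S^2$ at $a_i$. By the Cauchy-Schwarz inequality, $DV_S\succeq a_ia_i^T/(5S)$.

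Put $V(x)=x+10\sum_SV_S(x)$, where $S$ runs over the powers of 2 in $[s_{\min},1]$. Then $|V|=O(nL)$ and $DV\succ0$ on $P$, and

$$DV(x)\succeq\frac{a_ia_i^T}{s_i(x)}\qquad\text{whenever }s_i(x)\ge s_{\min}.$$

Indeed, the term $x$ suffices if $s_i>1$, and otherwise we use the term with $s_i\le S<2s_i$.

Since $\Pi_{ii}s_i=a_i^TH^{-1}a_i/s_i$, relations (9) and (11) give, for all $c$,

$$1_{\mathcal E}\,\alpha\le\frac1\mu\operatorname{tr}\big(DV\,H^{-1}\big)=-\operatorname{div}_cV(x).$$

Gaussian integration by parts in $c$ yields

$$\mathbb E_c\big[-\operatorname{div}_cV(x)\big]=-\frac{\mathbb E_c\big[V(x)^T(c-\bar c)\big]}{\sigma^2}\le\frac{\sqrt n}{\sigma}\sup_P|V| .$$

To justify this step, integrate over growing balls. The boundary terms vanish because $V$ is bounded, and the left side converges monotonically because its integrand is nonnegative. □

**Lemma 3.7.** *Let $D(b)$ be the largest number of slacks that are at most $2\eta$ at a single point of $P(b)$. Then $\mathbb E[1_{\mathcal B}D]=O(nL)$.*

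*Proof.* Take an $\eta$-net of the unit ball with at most $(3/\eta)^n$ points, and fix a net point $x'$. Let $\mathcal C_i$ be the event that $-\eta\le s_i(x')\le3\eta$ and $|b_i-\bar b_i|\le\sigma\Lambda$.

Increasing $b_i$ by $4\eta$ maps $\mathcal C_i$ into the event $s_i(x')\le-\eta$. It multiplies the density by at least $\exp(-4-8/\Lambda^2)\ge\exp(-6)=:\vartheta$. Thus $\Pr[s_i(x')<-\eta]\ge\vartheta\Pr[\mathcal C_i]$.

Let $X_i(x')$ equal 0 if $s_i(x')<-\eta$, equal $1+\vartheta$ on $\mathcal C_i$, and equal 1 otherwise. These variables are independent and have mean at most 1.

On $\mathcal B$, take a net point $x'$ within $\eta$ of a point attaining $D$. Then $\prod_iX_i(x')\ge(1+\vartheta)^D$. Summing over the net gives

$$\mathbb E\,(1+\vartheta)^{1_{\mathcal B}D}\le1+(3/\eta)^n,$$

and Jensen's inequality completes the proof. □

**Lemma 3.8.** *We have $\mathbb E\big[1_{\mathcal E}\int\beta\,d\tau\big]=O(nL^{5/2}/\sigma)$.*

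*Proof.* Fix $c$ with $|c|\le N$. On $\mathcal B$ we have $|f|\le|c|$, and $f$ decreases with $\tau$. Hence

$$\int\mu|u|^2\,d\tau=\int\Big|\frac{\partial f}{\partial\tau}\Big|\,d\tau\le2|c| . \tag{13}$$

So the first term of $\beta$ contributes at most $2|c|/\eta$.

Put $Z_i=\int_{s_i}^\infty\chi(s)\,ds/s$. By (11), we have $0\le Z_i\le2L$ and $\sum_iZ_i\le2LD$.

Fix $i$, and fix the $b_j$ with $j\ne i$ in the range allowed by $\mathcal B$. Let $\rho$ be the density of $b_i$. On the interval $I=[\bar b_i-\sigma\Lambda,\bar b_i+\sigma\Lambda]$ we have $|\rho'|\le\rho/\eta$. At the ends of $I$, the density has the value $\rho_0\le1/(\sigma N^2)$.

Write $Z=Z_i$, and use the subscripts $b$ and $\tau$ for derivatives in $b_i$ and $\tau$. By (10),

$$Z_\tau=\chi(s_i)u_i,\qquad Z_b=\chi(s_i)\frac{1-\Pi_{ii}}{s_i}\ge0,\qquad\chi(s_i)\Gamma_i=Z_\tau f_b-Z_bf_\tau .$$

Therefore

$$\rho\,\chi(s_i)\Gamma_i=(\rho Zf_b)_\tau-(\rho Zf_\tau)_b+\rho'Zf_\tau . \tag{14}$$

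Integrate (14) over $I\times[\tau_0,\tau_1]$. By (13), the second term contributes $O(\rho_0L|c|)$. The third contributes at most $\eta^{-1}\iint\rho Z|f_\tau|$.

The first term leaves the integral $\int_I\rho Zf_b$ at $\tau_0$ and at $\tau_1$. We integrate by parts twice, using $Z_b\ge0$:

$$\Big|\int_I\rho Zf_b\Big|\le O(\rho_0L|c|)+|c|\int_I\big(|\rho'|Z+\rho Z_b\big)\le O(\rho_0L|c|)+\frac{2|c|}{\eta}\int_I\rho Z .$$

Now average over the other $b_j$ and sum over $i$. Using $\sum_iZ_i\le2LD$, (13) and Lemma 3.7, we obtain

$$\mathbb E_b\Big[1_{\mathcal B}\int\sum_i\chi(s_i)\Gamma_i\,d\tau\Big]=O\Big(L|c|\Big(N\rho_0+\frac{\mathbb E[1_{\mathcal B}D]}{\eta}\Big)\Big)=O\Big(\frac{nL^2|c|}{\eta}\Big).$$

The lemma follows from $1/\eta\le2\sqrt L/\sigma$ and $\mathbb E|c|\le2$. □

It remains to pass from length to iterations. Bounds in terms of the curvature $\kappa=|uv|^{1/2}$ are due to Sonnevend, Stoer and Zhao [16, 19]. We include a proof of the form that we need.

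**Lemma 3.9.** *For every problem whose feasible region is bounded and has an interior point, $K=O\big(1+T+N^{1/4}\sqrt{T\ell}\,\big)$.*

*Proof.* Since $u_i+v_i=1$ and $|u_iv_i|\le\kappa^2$, both $|u|_\infty$ and $|v|_\infty$ are at most $1+\kappa$.

*Step 1: comparison with the central point.* Take $(x,y)\in\mathcal N(\frac14)$, and let $s^*,y^*,u,v,\kappa$ refer to the central point with the same $\mu$. Put

$$w=\sqrt{sy/\mu},\qquad\delta=\sqrt{ys^*/(sy^*)},$$

so that $s/s^*=w/\delta$ and $y/y^*=w\delta$. We have $|w|^2=N$ and $|w-\mathbf 1|\le\frac14$. The orthogonality of $s-s^*$ and $y-y^*$ gives $\sum_iw_i(\delta_i+1/\delta_i)=2N$, that is,

$$\sum_iw_i\frac{(\delta_i-1)^2}{\delta_i}=|w-\mathbf 1|^2\le\frac1{16}.$$

It follows that $\frac12\le\delta_i\le2$, and that $|\delta-\mathbf 1|$ and $|1/\delta-\mathbf 1|$ are at most $\frac12$.

*Step 2: the predictor step.* The vectors $\tilde u=-\Delta s\sqrt{y/(\mu s)}$ and $\tilde v=-\Delta y\sqrt{s/(\mu y)}$ add up to $w$. The vectors $\tilde u$ and $\delta u$ lie in the range of $\operatorname{diag}(\delta)B$, while $\tilde v$ and $v/\delta$ lie in its orthogonal complement. Hence $\tilde u-\delta u$ and $\tilde v-v/\delta$ are the orthogonal components of

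$$(w-\mathbf 1)-(\delta-\mathbf 1)u-(1/\delta-\mathbf 1)v,$$

and both have norm $O(1+\kappa)$. Expanding the product gives $|\Delta s\Delta y|/\mu=|\tilde u\tilde v|=O((1+\kappa)^2)$.

A step of size $\theta$ replaces $sy$ by $(1-\theta)sy+\theta^2\Delta s\Delta y$ and $\mu$ by $(1-\theta)\mu$. It stays in $\mathcal N(\frac12)$ as long as $\theta^2|\tilde u\tilde v|\le(1-\theta)/4$. So an iteration increases $\tau$ by at least $c_0/(1+\kappa)$, for an absolute constant $c_0\in(0,1]$.

*Step 3: summation.* With $U=\operatorname{diag}(u)$ we have $B_\tau=UB$, and so $\Pi_\tau=(I-\Pi)U\Pi+\Pi U(I-\Pi)$. Since $u^2=u-uv$, this gives $u_\tau=(2\Pi-I)(uv)$ and $|u_\tau|=\kappa^2$. From $(uv)_\tau=(v-u)u_\tau$ we get $|\kappa_\tau|\le\kappa(1+\kappa)$ wherever $\kappa>0$. Thus $1/(1+\kappa)$ is 1-Lipschitz in $\tau$.

By Step 2, every iteration except the last therefore contributes at least $c_0/2$ to $\int_{\tau_0}^{\tau_1}(1+\kappa)\,d\tau$. Finally, $\kappa^2\le|u|_\infty|v|\le\sqrt N\,|u|_\infty$, so $\int\kappa\,d\tau\le N^{1/4}\sqrt{T\ell}$. □

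#### 3.2.2 Proof of Theorem 2.2

Since $\ell\le T\sqrt N$, the complement of $\mathcal E$ contributes at most $3T$ to $\mathbb E\,\ell$. On $\mathcal E$, Lemma 3.5, the Cauchy-Schwarz inequality, and Lemmas 3.6 and 3.8 give

$$\mathbb E[1_{\mathcal E}\,\ell]\le\Big(\mathbb E\Big[1_{\mathcal E}\int\alpha\,d\tau\Big]\Big)^{1/2}\Big(\mathbb E\Big[1_{\mathcal E}\int\beta\,d\tau\Big]\Big)^{1/2}=O\Big(\sqrt{\frac{n^{3/2}L^2}{\sigma}\cdot\frac{nL^{5/2}}{\sigma}}\Big).$$

This is the bound on $\mathbb E\,\ell$. The bound on $\mathbb E\,K$ follows from Lemma 3.9 and $\mathbb E\sqrt\ell\le\sqrt{\mathbb E\,\ell}$. □

Corollary 2.3 combines the two theorems. For the lower bounds, the Gaussian noise is at most $\sigma p$ in every entry with probability $1-o(1)$, and the interval of Theorem 2.1 lies in $[N^{-2},1]$. For the upper bounds with $\sigma\ge N^{-1/2}$, apply Theorem 2.2 with $L=O(\log N)$. For smaller $\sigma$, use $\ell\le T\sqrt N$ and Lemma 3.9. □

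## 4 Remarks and Future Work

- With $\sigma=N^{-1/2}$, Theorem 2.1 gives an irredundant problem that requires $\sqrt N/\log^{O(1)}N$ segments while the duality gap falls by a factor 3. By Theorem 2.2, no admissible problem of polylogarithmic dimension keeps such a bound under noise $N^{-1/2+a}$ with fixed $a>0$.

- This answers the closing question of [5] for redundancy removal and perturbation. We make no claim about arbitrary reformulations. Projecting out the variables $w_k$ of the unperturbed example returns the ordinary cube.

- The factor $N^{1/4}$ comes from the Euclidean neighborhood. Cut the central path into at most $1+10(T+\ell)$ arcs on which $\ln\mu$ and every $\ln s_i$ vary by at most $\frac1{10}$. At the point of parameter $\theta$ on a chord, $s_iy_i-\mu=-\theta(1-\theta)\Delta s_i\Delta y_i$, so $|sy/\mu-\mathbf 1|_\infty\le\frac1{10}$. Under the assumptions of Theorem 2.2, this wider neighborhood thus contains a polygon with an expected $O(n^{5/4}L^{9/4}/\sigma)$ segments. We do not know whether it can be traced with a comparable number of linear systems.

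- Theorem 2.2 does not count the cost of finding a centered starting point, and it does not improve on $\sqrt N$ when $n$ is comparable to $N$. The correct dependence on the dimension remains open. We have not optimized the logarithmic factors.
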